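\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}

\title{The cost of approximating MAX functions\\ using two-hidden-layer networks of pairwise maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Basu, and Rue{\ss} et al., obtained two-hidden-layer ReLU representations of $\MAX_N(x)=\max\{x_1,\ldots,x_N\}$ for small $N$ as linear combinations of \emph{atoms}
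\[
\max\left\{\sum_{i=1}^{k}\max(x_{a_i},x_{b_i}),\ \sum_{i=1}^{k}\max(x_{c_i},x_{d_i})\right\}.
\]
Such identities are now known for every $N$. We ask how small their coefficients can be made if one settles for approximate equality on $[0,1]^N$. The cost of a combination is the sum of the absolute values of its coefficients, each multiplied by the degree $k$ of its atom. The degrees and the number of atoms are unrestricted.

We prove that the least cost is
\[
N^{\Theta(\log N/\log\log N)}
\]
for every error between an inverse polynomial in $N$ and a constant below $1/2$. Below this cost, no combination is asymptotically more accurate than the constant function $1/2$. In particular, exact identities of polynomial cost do not exist. The lower bound allows biases and arbitrary Lipschitz activations in the second hidden layer. It depends on the form of the first layer: if the inner maxima may also compare a coordinate with a constant, then error $\varepsilon$ is reached at cost $O(N/\varepsilon)$.
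\end{abstract}

\section{Introduction}

Write
\[
\rho(t):=\max\{0,t\}
\]
for the \emph{ReLU activation}. A \emph{ReLU network} with $h$ \emph{hidden layers} is a composition of $h+1$ affine maps in which $\rho$ is applied to every coordinate between two consecutive maps. The function
\[
\MAX_N(x)=\max\{x_1,\ldots,x_N\}
\]
is the standard test case for these networks, because signed sums of maxima of affine functions exhaust the continuous piecewise linear functions~\cite{WS,HBDS}. Bakaev et al.~\cite{BBHSY} represented $\MAX_5$ with two hidden layers. Computer searches by Rue{\ss} et al.~\cite{Ruess} and by Wang and Basu~\cite{WB} reached $N=12$ and $N=8$, respectively. Brunck et al.~\cite{BHRSY} and Zimmermann~\cite{Zim} then showed that two hidden layers suffice for every $N$. What remains is to understand how efficient these networks can be.

The networks in~\cite{Ruess,WB,Zim} use the same kind of first layer, which compares pairs of coordinates. We determine how much total weight this choice requires when the output only has to be close to $\MAX_N$. Throughout, $[N]=\{1,\ldots,N\}$, logarithms are natural, and $m_{ab}(x)=\max\{x_a,x_b\}$, so that $m_{aa}(x)=x_a$.

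\begin{definition}\label{def:cost}
Following~\cite{WB}, an \emph{atom of degree $k$} is a function $\max\{S,S'\}$, where each of $S,S'$ is a sum of $k$ functions $m_{ab}$, with repetition allowed. If $\A_j$ is an atom of degree $k_j$ and $\alpha_j\in\R$, the \emph{cost} of the finite combination $\sum_j\alpha_j\A_j$ is
\[
\sum_j|\alpha_j|\,k_j .
\]
Let $W_N(\varepsilon)$ be the infimum of the costs of the combinations that differ from $\MAX_N$ by at most $\varepsilon$ at every point of $[0,1]^N$.
\end{definition}

The factor $k_j$ is needed for the question to make sense, since doubling every pair in an atom and halving its coefficient does not change the function. Our main result is the following.

\begin{theorem}[Cost of an approximate identity]\label{thm:main}
Fix $C>0$ and $0<\varepsilon_0<1/2$. For $N$ sufficiently large and $N^{-C}\le\varepsilon\le\varepsilon_0$,
\[
W_N(\varepsilon)=N^{\Theta(\log N/\log\log N)}.
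\]
The lower bound holds for all $0\le\varepsilon\le\varepsilon_0$, with an absolute constant in the exponent. The constant in the upper bound depends only on $C$.
\end{theorem}

It is convenient to allow real coefficients inside the atoms.

\begin{definition}
A \emph{pair function} is a function $f=\sum_{a\le b}\beta_{ab}m_{ab}$ with $\beta_{ab}\in\R$. The coefficients are determined by $f$. We put $\beta_{ba}=\beta_{ab}$ and $\|f\|=\sum_{a\le b}|\beta_{ab}|$. We call $f$ \emph{balanced} if $\sum_{a\le b}\beta_{ab}=0$.
\end{definition}

\begin{lemma}\label{lem:dictionary}
An atom of degree $k$ equals $f+\rho(f')$ for pair functions with $\|f\|+\|f'\|\le3k$. Conversely, if $f$ is a balanced pair function with rational coefficients, then $|f|$ is a combination of atoms of cost at most $2\|f\|$.
\end{lemma}

\begin{proof}
The first claim follows from $\max\{S,S'\}=S+\rho(S'-S)$. For the second, we may assume $f\ne0$. Clear denominators and separate the coefficients by sign. This gives $f=(S-S')/n$, where $S$ and $S'$ both have $k=n\|f\|/2$ terms because $f$ is balanced. Then
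\[
|f|=\tfrac1n\bigl(2\max\{S,S'\}-\max\{S,S\}-\max\{S',S'\}\bigr).\qedhere
\]
\end{proof}

\subsection{The approach in Wang and Basu~\cite{WB}}

Wang and Basu fix a degree $k$ and give the same coefficient $\alpha_{\mathcal O}$ to all atoms in an orbit $\mathcal O$ under coordinate permutations. On the chamber $x_1\ge\cdots\ge x_N$, every atom is a maximum of two linear functions. Their linear system cancels the terms that are nonlinear on this chamber and asks that the remaining terms add up to $x_1$. The cost of a solution is $k\sum_{\mathcal O}|\alpha_{\mathcal O}|\,|\mathcal O|$.

They observe that the solutions are not unique and that their system is only a sufficient condition. One might therefore hope for much cheaper identities from a better choice of solution, a larger degree, a weaker cancellation rule, or a combination that is not symmetric. Theorem~\ref{thm:main} shows that none of these changes can bring the cost down to a polynomial, even if an error of $0.49$ is accepted.

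\subsection{Our approach}

The obstacle is ties. A single pair function, $\sum_b\rho(x_b-x_c)$, tests whether a \emph{pivot} $x_c$ is the largest coordinate. Summing such tests over $c$ counts tied pivots with multiplicity. To correct for this one wants the size of the tied group, which is most easily measured from a pivot in the next group below. That group has ties of its own, and so on. Both bounds come from following this chain of pivots, each of which costs a power of $N$.

\paragraph{The lower bound.} We construct a signed measure $\mu$ on inputs with $L=\Theta(\log N/\log\log N)$ tied groups of geometrically increasing sizes. It correlates with $\MAX_N$, but $|\int e^{\ii g}\,d\mu|\le N^{-\Omega(L)}$ for \emph{every} pair function $g$. The groups below the top one are placed at equally spaced heights. Between two pivots, the effect of moving one coordinate is affine in its height. Hence, if $e^{\ii g}$ is insensitive to two consecutive groups, it is also nearly insensitive to the groups above them, up to the next pivot. The signs in $\mu$ turn this into cancellation unless a constant fraction of the groups contain pivots.

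\paragraph{The upper bound.} We give a randomized search that moves from pivot to pivot. In expectation, each move divides the number of significantly larger coordinates by a power of $\log N$. The transition probabilities are mixtures of cosines of pair functions with polynomial total weight. An integral over scales converts the cosines into atoms.

\subsection{Comparison of this paper to earlier work}

The closest earlier work is that of Safran, Reichman and Valiant~\cite{SRV}. They approximate $\MAX_N$ in mean square using two hidden layers of width $O(N^2)$, with pairwise comparisons in the first layer, under distributions for which near-ties are rare. They also prove an $\Omega(N^2)$ width lower bound at inverse polynomial accuracy, assuming exponentially bounded weights. Safran~\cite{Saf} proves a quadratic width lower bound for exact representation. These lower bounds allow an arbitrary first layer, whereas ours does not. In exchange, ours is superpolynomial, holds at constant error, and is tight up to the constant in the exponent.

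Other known obstructions concern exact representation under arithmetic conditions on the weights~\cite{HHL,AHM,Cheng}, or require every neuron to be linear on each chamber~\cite{GHL}. The degree bound $k\ge\lfloor(N-1)/2\rfloor$ of~\cite{Ruess} also concerns exact identities. We allow real weights, arbitrary degree, and arbitrary breakpoints in the second layer.

Several of our tools are standard. Interpolation at squares is used in \v{S}palek's dual polynomial for OR~\cite{Spalek}. The Cauchy--Schwarz argument in Lemma~\ref{lem:bits} is the usual decoupling of quadratic forms; compare~\cite{CTV}. Passing between Fourier norms and network weights goes back to Barron~\cite{Barron}, and isolating an element by sampling at many densities goes back to Valiant and Vazirani~\cite{VV}.

\section{A quasi-polynomial lower bound for $\MAX_N$}\label{sec:lower}

We prove the lower bound for a larger class of networks, and for the mean error under a single distribution.

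\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ and, for every sufficiently large $N$, a permutation-invariant probability distribution $\mathcal D_N$ on $[0,1]^N$ with the following property. Let $F=\sum_j\varphi_j(f_j)$ be a finite sum, where the $f_j$ are pair functions and the $\varphi_j:\R\to\R$ are Lipschitz. If
\[
\sum_j\Lip(\varphi_j)\,\|f_j\|\le N^{c\log N/\log\log N},
\]
then
\[
\E_{x\sim\mathcal D_N}\,|F(x)-\MAX_N(x)|\ \ge\ \frac12-O\!\left(\frac1{\log N}\right).
\]
\end{theorem}

The constant function $1/2$ has this form and has error at most $1/2$. By Lemma~\ref{lem:dictionary}, Theorem~\ref{thm:lower} implies the lower bound in Theorem~\ref{thm:main}.

In this section $N$ is sufficiently large, all implied constants are absolute, and
\[
d=\lceil\log N\rceil,\quad B=8d^4,\quad Q=d^{30},\quad
L=\left\lfloor\frac{\log N}{5\log Q}\right\rfloor,\quad r=\lceil N^{0.001}\rceil,\quad G=r^2 .
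\]
Thus $L=\Theta(\log N/\log\log N)$, $L\le d$, and $Q^L\le N^{0.2}$. The norm $\|\mu\|$ of a signed measure is the total mass of $|\mu|$.

\subsection{The signed measure}

We start in one dimension, with a measure that is almost a probability measure on $[1,B]$ and yet acts on polynomials of low degree as evaluation at $0$.

\begin{lemma}\label{lem:filter}
There is a signed measure $\lambda$ on $[1,B]$, within distance $14/d^2$ in norm of a probability measure on $[1,2]$, such that for all complex $s$ with $\operatorname{Re}s\ge0$,
\begin{align}
\left|\int e^{-st}\,d\lambda(t)\right|&\le2\,(2d/|s|)^d &&(s\ne0),\label{eq:decay}\\
\left|\int t^he^{-st}\,d\lambda(t)-\mathbf 1_{h=0}\right|&\le2B^h(B|s|)^d &&(h=0,1,\ldots,d).\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}
Take the nodes $z_0=1$ and $z_i=d^2i^2$ for $1\le i\le2d$, and let $\nu_i=\prod_{l\ne i}z_l/(z_l-z_i)$. By Lagrange interpolation, $\sum_i\nu_iP(z_i)=P(0)$ whenever $\deg P\le2d$. For $i\ge1$,
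\[
|\nu_i|=\frac1{d^2i^2-1}\cdot\frac{2\,((2d)!)^2}{(2d-i)!\,(2d+i)!}\le\frac4{d^2i^2}.
\]
Hence $\sum_{i\ge1}|\nu_i|\le7/d^2$. Since $\sum_i\nu_i=1$, also $|\nu_0-1|\le7/d^2$.

Let $\tau=1+(U_1+\cdots+U_d)/d$, where the $U_i$ are independent and uniform on $[0,1]$. Define $\lambda$ by $\int\phi\,d\lambda=\sum_i\nu_i\,\E\,\phi(z_i\tau)$. It is supported on $[1,B]$ and is within $14/d^2$ of the law of $\tau$. In particular $\|\lambda\|\le2$. We have
\[
|\E\, e^{-s\tau}|=|e^{-s}|\left|\frac{1-e^{-s/d}}{s/d}\right|^d\le(2d/|s|)^d .
\]
Applying this at each $sz_i$ gives~\eqref{eq:decay}. The measure $\lambda$ also satisfies $\int P\,d\lambda=P(0)$ for $\deg P\le2d$. On $[1,B]$, the function $e^{-st}$ differs from its Taylor polynomial of degree $d-1$ at $t=0$ by at most $(B|s|)^d$. This gives~\eqref{eq:flat}.
\end{proof}

Define integer \emph{heights} $\theta_0>\theta_1>\cdots>\theta_L=2r$ and \emph{rates} $\bar p_0<\cdots<\bar p_L$ by
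\[
\theta_0=G,\quad \bar p_0=N^{-0.95},\qquad\quad
\theta_j=2r+L-j,\quad \bar p_j=N^{-0.9}Q^j\quad(1\le j\le L).
\]
Put $\gamma=N^{-0.6}$. Then
\begin{equation}\label{eq:rates}
B\bar p_j/\gamma\le N^{-0.09}\qquad(0\le j\le L).
\end{equation}

For $p=(p_0,\ldots,p_L)\in[0,\gamma]^{L+1}$, let $\mathcal P_p$ be the following product distribution. Draw a \emph{base point} $y$ uniformly from $\{0,\ldots,2r-1\}^N$. Independently, each index $a$ is \emph{raised to level $j$} with probability $p_j$, in which case $x_a=\theta_j$. With the remaining probability $1-\sum_jp_j$ it is not raised, and $x_a=y_a$. We write $\E_p$ for expectation under $\mathcal P_p$. With $\delta_0$ the unit mass at $0$, set
\begin{equation}\label{eq:mu}
\mu=\int\mathcal P_{(\bar p_0t_0,\ldots,\bar p_Lt_L)}\ d(\lambda-\delta_0)(t_0)\,d\lambda(t_1)\cdots d\lambda(t_L).
\end{equation}
This is a permutation-invariant signed measure on $\{0,\ldots,G\}^N$. The mixing measure in~\eqref{eq:mu} has norm at most $2+O(1/d)\le3$.

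\begin{lemma}\label{lem:signal}
We have $\int1\,d\mu=0$, $\|\mu\|\le2+O(1/d)$, and $\int\MAX_N\,d\mu\ge(1-O(1/d))\,G$.
\end{lemma}

\begin{proof}
The first claim holds because $\lambda$ has total mass $1$. Replacing every $\lambda$ in~\eqref{eq:mu} by the nearby probability measure on $[1,2]$ changes $\mu$ by $O(L/d^2)=O(1/d)$ in norm. The result is a difference of two probability measures. Under the first, $p_0\ge\bar p_0$, so some coordinate equals $G$ with probability at least $1-\exp(-N^{0.05})$. Under the second, $p_0=0$, so every coordinate is at most $\theta_1\le3r=3G/r$. The other two claims follow.
\end{proof}

Most of the work goes into the following estimate, which places no bound on $\|g\|$.

\begin{proposition}\label{prop:fourier}
For every pair function $g$, we have $\left|\int e^{\ii g}\,d\mu\right|\le N^{-L/50}$.
\end{proposition}

Fix $g=\sum_{a\le b}\beta_{ab}m_{ab}$. Since $\mu$ and all $\mathcal P_p$ are supported on integer points, we may reduce the coefficients modulo $2\pi$ and assume $|\beta_{ab}|\le\pi$. Choose weights $w_{ab}=w_{ba}$, for $a\ne b$, that maximize $w:=\sum_{a<b}w_{ab}$ subject to
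\begin{equation}\label{eq:matching}
0\le w_{ab}\le\beta_{ab}^2,\qquad\sum_{b\ne a}w_{ab}\le1\quad\text{for all }a .
\end{equation}
We treat the cases $w\ge r^6$ and $w<r^6$ separately.

\subsection{Pair functions with many interactions}

When $w$ is large, the randomness of the base point already produces the cancellation.

\begin{lemma}\label{lem:bits}
There is an absolute constant $c_1>0$ with the following property. Let the $\xi_a$ be independent uniform bits. Let $P(\xi)$ be $\sum_{a<b}\beta_{ab}\xi_a\xi_b$ plus a real affine function, where $|\beta_{ab}|\le\pi$ and $\sum_{a<b}\beta_{ab}^2\ge1$. Then $|\E\, e^{\ii P}|\le1-c_1$.
\end{lemma}

\begin{proof}
By averaging over random partitions, the indices can be split into sets $A,A'$ with $\sum_{a\in A,b\in A'}\beta_{ab}^2\ge1/2$. Let $\xi'$ be an independent copy of $\xi$ and let $\chi=\xi-\xi'$, so that $\E\, e^{\ii t\chi_a}=\cos^2(t/2)$. For $b\in A'$ put
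\[
D_b=\sum_{a\in A}\beta_{ab}\chi_a,\qquad Z_b=\sin^2(D_b/2),\qquad v_b=\min\Bigl\{1,\sum_{a\in A}\beta_{ab}^2\Bigr\},
\]
and let $Z=\sum_bZ_b$. Two applications of the Cauchy--Schwarz inequality, one for each set, give
\[
|\E\, e^{\ii P}|^4\le\E\exp\Bigl(\ii\sum_{b\in A'}D_b\chi_b\Bigr)=\E\prod_{b\in A'}(1-Z_b)\le\E\, e^{-Z}.
\]
Since $\cos^2(\beta/2)\le\exp(-\beta^2/\pi^2)$ for $|\beta|\le\pi$,
\[
\E Z_b=\frac12\Bigl(1-\prod_{a\in A}\cos^2(\beta_{ab}/2)\Bigr)\ge\frac{v_b}{40}.
\]
Moreover $\E D_b^4\le3(\sum_{a\in A}\beta_{ab}^2)^2$, so $\E Z_b^2\le\min\{1,\E D_b^4/16\}\le v_b^2$. Hence $(\E Z^2)^{1/2}\le\sum_bv_b\le40\,\E Z$. Also $\sum_bv_b\ge1/2$, so $\E Z\ge1/80$. The Paley--Zygmund inequality $\Pr[Z\ge\E Z/2]\ge(\E Z)^2/(4\,\E Z^2)$ now gives $\Pr[Z\ge1/160]\ge1/6400$. This bounds $\E\, e^{-Z}$ away from $1$.
\end{proof}

\begin{lemma}\label{lem:many}
If $w\ge r^6$, then $|\E_p\,e^{\ii g}|\le e^{-\Omega(r)}$ for all $p\in[0,\gamma]^{L+1}$.
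\end{lemma}

\begin{proof}
Divide the base values into the $r$ \emph{windows} $\{2t,2t+1\}$, $0\le t<r$. For each coordinate, reveal its level if it is raised and its window otherwise. Let $X_t$ be the sum of $w_{ab}$ over the pairs $a<b$ with both coordinates in window $t$. A coordinate lies in a given window with probability at least $1/(2r)$, so $\E X_t\ge w/(4r^2)$.

Changing the information revealed about coordinate $a$ changes $X_t$ by at most $c_a=\sum_bw_{ab}\le1$, and $\sum_ac_a^2\le2w$. The bounded differences inequality~\cite{McD} states that $\Pr[X_t\le\E X_t-s]\le\exp(-2s^2/\sum_ac_a^2)$ for $s>0$. Taking $s=w/(8r^2)\ge1$ gives
\[
\Pr[X_t<1]\le\exp\bigl(-w/(64r^4)\bigr)\le e^{-r^2/64}.
\]

Given the revealed information, a coordinate in window $t$ equals $2t+\xi_a$, where the $\xi_a$ are independent uniform bits. If $a\ne b$ both lie in window $t$, then $m_{ab}=2t+\xi_a+\xi_b-\xi_a\xi_b$. Every other $m_{ab}$ is an affine function of the bits. The conditional expectation of $e^{\ii g}$ therefore factors over the windows. By~\eqref{eq:matching} and Lemma~\ref{lem:bits}, a window with $X_t\ge1$ contributes a factor of modulus at most $1-c_1$. Thus $|\E_p\,e^{\ii g}|\le re^{-r^2/64}+(1-c_1)^r$.
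\end{proof}

\subsection{Pair functions with few interactions}

When $w$ is small, a small set of pivots meets all the strong interactions. We use this to expand $\E_p\,e^{\ii g}$ into terms that factor over the levels. For $\alpha\in\Z_{\ge0}^{L+1}$, write $p^\alpha=\prod_jp_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$.

\begin{definition}\label{def:admissible}
A pair $(\alpha,u)\in\Z_{\ge0}^{L+1}\times\mathbb C^{L+1}$ is \emph{admissible} if $\operatorname{Re}u_j\ge0$ for all $j$, and
\begin{equation}\label{eq:admissible}
|u_j|\le9(\theta_j-\theta_k)^2\bigl(|u_{k-1}|+|u_k|\bigr)
\end{equation}
whenever $0\le j\le k-2$, $k\le L$, and $\alpha_{j+1}=\cdots=\alpha_k=0$.
\end{definition}

Increasing the entries of $\alpha$ preserves admissibility.

\begin{lemma}\label{lem:few}
If $w<r^6$, there are countably many admissible pairs $(\alpha^{(n)},u^{(n)})$ and complex numbers $z_n$ with $\sum_n|z_n|\le4$ such that, for all $p\in[0,\gamma]^{L+1}$,
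\[
\Bigl|\E_p\,e^{\ii g}-\sum_nz_n\,(p/\gamma)^{\alpha^{(n)}}\exp\Bigl(-\sum_jp_ju^{(n)}_j\Bigr)\Bigr|\le N^{-0.08d}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the pivots.} Let $H_0$ be the set of indices $a$ with $\sum_bw_{ab}=1$, so $|H_0|\le2r^6$. By maximality, $w_{ab}=\beta_{ab}^2$ for distinct $a,b\notin H_0$. These squares therefore sum to less than $r^6$. Obtain $H$ from $H_0$ by adding every $a\notin H_0$ with $\sum_{b\notin H_0\cup\{a\}}\beta_{ab}^2>N^{-0.1}$. Then $|H|\le2r^6(1+N^{0.1})\le N^{0.11}$.

Call a two-element subset of $[N]\setminus H$ an \emph{edge}. The choice of $H$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:weak}
\max_e|\beta_e|\le N^{-0.05},\qquad\max_a\sum_{e\ni a}|\beta_e|\le N^{0.45},\qquad\sum_e|\beta_e|\le Nr^3\le N^{1.004},
\end{equation}
where $e$ ranges over the edges. Put $q=(L+1)\gamma$ and
\[
S_m=\sum_{e_1,\ldots,e_m}q^{|e_1\cup\cdots\cup e_m|}\prod_{l=1}^mG|\beta_{e_l}|,\qquad S_0=1 .
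\]
The edge $e_m$ has zero, one or two endpoints in $e_1\cup\cdots\cup e_{m-1}$. For $1\le m\le2d$, \eqref{eq:weak} therefore gives
\begin{equation}\label{eq:Sm}
S_m\le S_{m-1}\,G\bigl(q^2N^{1.004}+2mqN^{0.45}+2m^2N^{-0.05}\bigr)\le N^{-0.04}S_{m-1}.
\end{equation}

\emph{Step 2: expanding the weak interactions.} Fix the base point $y$, and fix which indices of $H$ are raised and to which levels. Let $x^0$ be the resulting point when no index outside $H$ is raised. For $b\notin H$, let $\psi_b(\theta)$ be the change in $g$ when coordinate $b$ of $x^0$ is replaced by $\theta$. However the indices outside $H$ are raised,
\[
g(x)=g(x^0)+\sum_{b\notin H\text{ raised}}\psi_b(x_b)+\Gamma,\qquad
\Gamma=\sum_{\substack{\text{edges }\{a,b\}\\ a,b\text{ raised}}}\beta_{ab}\bigl(\max\{y_a,y_b\}-\min\{x_a,x_b\}\bigr).
\]
Each difference in the last sum has absolute value at most $G$. Each index is raised with probability at most $q$, so the conditional expectation of $\Gamma^{2d}$ is at most $S_{2d}\le N^{-0.08d}$. Within the error permitted by the lemma, we may thus replace $e^{\ii\Gamma}$ by $\sum_{m<2d}(\ii\Gamma)^m/m!$.

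Expand $\Gamma^m$ as a sum over sequences of edges $e_1,\ldots,e_m$ and over the levels of the indices in $V=e_1\cup\cdots\cup e_m$. In each term, take the expectation over the indices outside $H\cup V$, and multiply by the probability of the choices made on $H\cup V$. The term becomes
\begin{equation}\label{eq:term}
z\,p^\alpha\Bigl(1-\sum_jp_j\Bigr)^{h}\prod_{b\notin H\cup V}(1-X_b),\qquad X_b=\sum_jp_j\bigl(1-e^{\ii\psi_b(\theta_j)}\bigr).
\end{equation}
Here $\alpha_j$ counts the indices of $H\cup V$ raised to level $j$, and $h$ counts the indices of $H$ that are not raised. The coefficient $z$ does not depend on $p$, and $|z|\le\prod_lG|\beta_{e_l}|$. Summing over all choices with $y$ fixed and using~\eqref{eq:Sm}, we get
\begin{equation}\label{eq:total}
\sum|z|\gamma^{|\alpha|}\le(1+q)^{|H|}\sum_{m<2d}S_m\le2 .
\end{equation}

\emph{Step 3: passing to exponentials.} Put
\[
u_j=\sum_{b\notin H\cup V}\bigl(1-e^{\ii\psi_b(\theta_j)}\bigr),\qquad
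\Psi(p)=\Bigl(1-\sum_jp_j\Bigr)^h\prod_{b\notin H\cup V}(1-X_b)e^{X_b}.
\]
Then~\eqref{eq:term} equals $z\,p^\alpha\,\Psi(p)\exp(-\sum_jp_ju_j)$. Give a power series $\sum_\alpha a_\alpha p^\alpha$ the submultiplicative norm $\sum_\alpha|a_\alpha|\gamma^{|\alpha|}$. Each $X_b$ has norm at most $2q$, and $(1-X)e^X=1-\sum_{l\ge2}(l-1)X^l/l!$. Hence $\Psi$ has norm at most $(1+q)^{|H|}(1+4q^2)^N\le2$. Expanding $\Psi$, using~\eqref{eq:total}, and averaging over $y$ gives a sum of the required form with $\sum_n|z_n|\le4$.

\emph{Step 4: admissibility.} Expanding $\Psi$ only increases $\alpha$, so it suffices to check the pair $(\alpha,u)$ belonging to~\eqref{eq:term}. Clearly $\operatorname{Re}u_j\ge0$. Let $j,k$ be as in Definition~\ref{def:admissible}. No coordinate of $x^0$ lies strictly between $\theta_k$ and $\theta_j$, so every $\psi_b$ is affine on $[\theta_k,\theta_j]$.

Let $\phi_b,\phi_b'\in[-\pi,\pi]$ be congruent modulo $2\pi$ to $\psi_b(\theta_k)$ and $\psi_b(\theta_{k-1})$, respectively. We have $\theta_{k-1}=\theta_k+1$, and $\ell=\theta_j-\theta_k$ is a positive integer. Therefore $\psi_b(\theta_j)$ is congruent to $\ell\phi_b'-(\ell-1)\phi_b$. Apply $|1-e^{\ii t}+\ii t|\le t^2/2$ to these three angles. The linear terms cancel, leaving
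\[
|u_j-\ell u_{k-1}+(\ell-1)u_k|\le\tfrac32\ell^2\sum_{b\notin H\cup V}(\phi_b^2+\phi_b'^2)\le\tfrac{15}2\ell^2\,(\operatorname{Re}u_k+\operatorname{Re}u_{k-1}).
\]
The last step uses $t^2\le5(1-\cos t)$ on $[-\pi,\pi]$. This proves~\eqref{eq:admissible}.
\end{proof}

We next integrate one term of this expansion against the mixing measure in~\eqref{eq:mu}. The integral is $\prod_{j=0}^LI_j$, where
\[
I_j=\int(\bar p_jt/\gamma)^{\alpha_j}e^{-\bar p_ju_jt}\,d\lambda(t)-\mathbf 1_{j=0}\mathbf 1_{\alpha_0=0}.
\]

\begin{lemma}\label{lem:product}
If $(\alpha,u)$ is admissible, then $\prod_{j=0}^L|I_j|\le3^{L+1}N^{-0.0225L}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rates}, $|I_j|\le3N^{-0.09\alpha_j}$. This settles the case $|\alpha|\ge L/4$.

Suppose $|\alpha|<L/4$, so that every $\alpha_j\le d$. Call a level $j$ \emph{marked} if $j=0$ or $\alpha_j>0$, and put $s_j=\bar p_j|u_j|$. Lemma~\ref{lem:filter} and~\eqref{eq:rates} give
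\begin{equation}\label{eq:marked}
|I_j|\le2(Bs_j)^d\quad\text{if $j$ is marked},\qquad|I_j|\le2(2d/s_j)^d\quad\text{if $j$ is unmarked and }s_j>0.
\end{equation}
Split $\{0,\ldots,L\}$ into blocks $\{j,\ldots,k\}$, each consisting of a marked level $j$ and all the unmarked levels that directly follow it.

Consider a block with $n:=k-j-1\ge1$. If $j\ge1$, then $\theta_j-\theta_k\le d$ and $\bar p_j/\bar p_{k-1}=Q^{-n}$. If $j=0$, then $(\theta_0-\theta_k)^2\bar p_0\le G^2\bar p_0\le N^{-0.9}=Q^{-n}\bar p_{k-1}$. In both cases~\eqref{eq:admissible} implies
\[
s_j\le9d^2Q^{-n}(s_{k-1}+s_k).
\]
Thus either one of $s_{k-1},s_k$ is at least $Q^{n/2}$, or $s_j\le18d^2Q^{-n/2}$. By~\eqref{eq:marked}, some factor in the block has modulus at most
\[
2\bigl(18Bd^2Q^{-n/2}\bigr)^d\le2Q^{-nd/4}\le2N^{-n},
\]
where we used $18Bd^2=144d^6\le Q^{1/4}$.

There are at most $L/4+1$ blocks. The sum of $k-j-1$ over all of them is therefore at least $L+1-2(L/4+1)=L/2-1$. Discarding the blocks with $k-j-1\le0$ does not decrease this sum. Bounding all the remaining factors by $3$, we obtain $\prod_j|I_j|\le3^{L+1}N^{1-L/2}$, which is stronger than required.
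\end{proof}

\subsection{Completing the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:fourier}]
If $w\ge r^6$, Lemma~\ref{lem:many} bounds the integral by $3e^{-\Omega(r)}$. Otherwise, Lemmas~\ref{lem:few} and~\ref{lem:product} bound it by $4\cdot3^{L+1}N^{-0.0225L}+3N^{-0.08d}$. Both quantities are at most $N^{-L/50}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar\mu$ be the image of $\mu$ under $x\mapsto x/G$, and let $\mathcal D_N=|\bar\mu|/\|\bar\mu\|$. Pair functions are positively homogeneous, so Proposition~\ref{prop:fourier} also holds for $\bar\mu$.

Let $\varphi$ be Lipschitz and let $f$ be a pair function with $K=\|f\|>0$. On the cube, $f$ takes values in $[-K,K]$. Extend $\varphi$ from this interval by reflection to a function of period $4K$ with the same Lipschitz constant. Write its Fourier series as $\sum_na_ne^{\ii\pi nt/(2K)}$. By the Cauchy--Schwarz inequality and Parseval's identity for the derivative,
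\[
\sum_{n\ne0}|a_n|\le\Bigl(\sum_{n\ne0}n^{-2}\Bigr)^{1/2}\frac{2K}{\pi}\Lip(\varphi)\le2K\Lip(\varphi).
\]
The measure $\bar\mu$ annihilates constants, so Proposition~\ref{prop:fourier} gives
\[
\left|\int\varphi(f)\,d\bar\mu\right|\le2\Lip(\varphi)\,\|f\|\,N^{-L/50}.
\]
This also holds when $f=0$. Choose $c$ so that $c\log N/\log\log N\le L/100$ for large $N$. For $F$ as in the theorem, Lemma~\ref{lem:signal} now gives
\[
\E_{\mathcal D_N}|F-\MAX_N|\ge\frac{\int(\MAX_N-F)\,d\bar\mu}{\|\bar\mu\|}\ge\frac{1-O(1/d)-2N^{-L/100}}{2+O(1/d)}=\frac12-O(1/d).\qedhere
\]
\end{proof}

\begin{corollary}
Consider two-hidden-layer ReLU networks whose first-layer neurons have the form $\rho(t(x_a-x_b))$ or $\rho(tx_a)$, and whose weights are bounded by a fixed polynomial in $N$. Biases after the first layer are unrestricted. Approximating $\MAX_N$ within $0.49$ on $[0,1]^N$ requires $N^{\Omega(\log N/\log\log N)}$ neurons.
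\end{corollary}

\begin{proof}
Suppose there are $n$ neurons and all weights have absolute value at most $K$. On the cube, every first-layer neuron is a pair function of norm at most $2K$. The network thus has the form in Theorem~\ref{thm:lower}, with $\sum_j\Lip(\varphi_j)\|f_j\|\le2n^2K^3$.
\end{proof}

\begin{remark}[Biases in the first layer]\label{rem:bias}
The restriction on the first layer is necessary. The function
\[
\sum_{i=0}^{n-1}\min\Bigl\{\frac1n,\ \sum_{b=1}^N\rho\Bigl(x_b-\frac in\Bigr)\Bigr\}
\]
is within $1/n$ of $\MAX_N$ on $[0,1]^N$. Indeed, its $i$th term lies in $[0,1/n]$, equals $1/n$ if $\MAX_N(x)\ge(i+1)/n$, and vanishes if $\MAX_N(x)\le i/n$. So if constants in $[0,1]$ could be used in place of coordinates in the inner maxima, error $\varepsilon$ would cost only $O(N/\varepsilon)$. In contrast, all biases can be deleted from an exact representation of $\MAX_N$ on $\R^N$~\cite{HBDS}.
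\end{remark}

\section{A matching approximate identity for $\MAX_N$}\label{sec:upper}

The next theorem gives the upper bound in Theorem~\ref{thm:main}, since $W_N(\varepsilon)$ is nonincreasing in $\varepsilon$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every fixed $C>0$, we have $W_N(N^{-C})\le N^{O(\log N/\log\log N)}$.
\end{theorem}

In this section $N$ is sufficiently large, and implied constants may depend on $C$. Put $\Lambda=8N^C$ and $J=\lceil\sqrt{\log N}\,\rceil$. Let $T$ be the least integer with
\begin{equation}\label{eq:T}
N\bigl(2/\sqrt J\bigr)^T\le\Lambda^{-2},
\end{equation}
so that $T=O(\log N/\log\log N)$. Finally, put $\eta_0=\Lambda^{-2}N^{-9T}$ and $K=N^2/\eta_0$.

\begin{definition}
Suppose $\phi(x)=\int\cos f(x)\,d\nu(f)$ for all $x\in\R^N$, where $\nu$ is a finite signed measure on the space of balanced pair functions. Define
\[
\|\phi\|_*=\inf_\nu\int\Bigl(1+\frac{\|f\|}K\Bigr)\,d|\nu|(f),
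\]
where the infimum is over all such representations.
\end{definition}

The formula $2\cos f\cos f'=\cos(f-f')+\cos(f+f')$ shows that $\|\phi\phi'\|_*\le\|\phi\|_*\|\phi'\|_*$. In the same way, $\|\sin f\sin f'\|_*\le(1+\|f\|/K)(1+\|f'\|/K)$.

We will describe a random choice by its outcome probabilities, viewed as functions of $x\in\R^N$. The \emph{weight} of the choice is the sum of the $\|\cdot\|_*$ norms of these functions. If choices are made in sequence, each depending on the earlier outcomes, then upper bounds on their weights multiply. A choice that does not depend on $x$ has weight $1$.

\subsection{Two elementary choices}

Fix a pivot $c\in[N]$ and put $y_b=\rho(x_b-x_c)=m_{bc}-m_{cc}$. For $A\subseteq[N]$, the sum $Y(A)=\sum_{b\in A}y_b$ is a nonnegative balanced pair function of norm at most $2N$.

\paragraph{Selection at scale $\sigma\ge\eta_0$.} Given disjoint sets $A_1,\ldots,A_n$, draw a \emph{threshold} $\Theta>0$ with $\Pr[\Theta>t]=e^{-t^2/\sigma^2}$. Select the first $A_i$ for which $Y(A_1\cup\cdots\cup A_i)\ge\Theta$, or nothing if there is no such set. We have
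\begin{equation}\label{eq:threshold}
\Pr\bigl[\sigma/N\le\Theta\le\sigma N\bigr]\ge1-2N^{-2}.
\end{equation}
Each outcome probability is a function $e^{-Y(A)^2/\sigma^2}$ or a difference of two such functions. For a standard Gaussian $Z$, we have $e^{-Y(A)^2/\sigma^2}=\E\cos(\sqrt2\,ZY(A)/\sigma)$, so this function has $\|\cdot\|_*$ norm at most $2$. A selection thus has weight at most $4(n+1)$.

\paragraph{Comparison.} Let $M=\lceil\Lambda K\rceil$, so that $\log M=O(\log^2N)$. Let $s$ be the Fej\'er mean of order $M$ of the square wave $\operatorname{sign}\sin(\pi t/(4N\Lambda))$. Then $|s|\le1$ on $\R$, and
\[
s(t)=\sum_{l=1}^Mb_l\sin\frac{\pi lt}{4N\Lambda},\qquad|b_l|\le\frac2l .
\]
The Fej\'er kernel of period $2\pi$ has mass $O(1/(M\delta))$ outside $[-\delta,\delta]$. Hence
\[
|s(t)-\operatorname{sign}t|=O\Bigl(\frac{N\Lambda}{M\eta_0}\Bigr)=O(1/N)\qquad\text{for }\eta_0\le|t|\le2N\Lambda .
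\]
Given two sets $A,A'$, let $A$ win with probability
\[
\tfrac12+\tfrac12\,s\bigl(Y(A)-Y(A')\bigr)\,s\bigl(Y(A)+Y(A')\bigr),
\]
and let $A'$ win otherwise. If $x\in[0,\Lambda]^N$ and $|Y(A)-Y(A')|\ge\eta_0$, the set with the larger sum wins with probability $1-O(1/N)$. The second factor $s$ is included so that the sines occur in pairs. Every sine is applied to a pair function of norm at most $\pi M/\Lambda=O(K)$. A comparison therefore has weight $O(\log^2M)=O(\log^4N)$.

\subsection{Moving the pivot}

Let $n=\lceil3J^2\log N\rceil$. A \emph{move} from the pivot $c$ with tolerance $\eta\ge\eta_0$ consists of the following steps.
\begin{enumerate}
\item Perform $J$ independent rounds. In each round, draw independent integers $\zeta_b\ge0$, $b\in[N]$, with $\Pr[\zeta_b\ge t]=(1-J^{-2})^t$. Group the indices into $n+1$ \emph{buckets} according to $\min\{\zeta_b,n\}$, and list the buckets in decreasing order of this value. Select a bucket at scale $N^3\eta$. The \emph{candidate} of the round is this bucket, or the empty set if nothing is selected.
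\item Go through the $J$ candidates with $J-1$ comparisons, always keeping the winner.
\item Select at scale $N^7\eta$ among the singletons contained in the final winner. The selected index is the new pivot $c'$. If nothing is selected, put $c'=c$.
\end{enumerate}
A move is defined for every $x\in\R^N$. Its weight is at most
\begin{equation}\label{eq:moveweight}
\bigl(4(n+2)\bigr)^J\cdot\bigl(O(\log^4N)\bigr)^{J}\cdot4(N+1)\le N^2 .
\end{equation}

\begin{lemma}\label{lem:move}
Let $x\in[0,\Lambda]^N$, and put $R=|\{b:x_b>x_c+\eta\}|$ and $R'=|\{b:x_b>x_{c'}+N^9\eta\}|$. Then $\E R'\le2R/\sqrt J$.
\end{lemma}

\begin{proof}
An index with $y_b=0$ is never selected in step 3. Thus $x_{c'}\ge x_c$ and $R'\le R$ always, and we may assume $R\ge1$. Let $I$ consist of $\lfloor R/\sqrt J\rfloor+1\le R$ indices with the largest values $y_b$, and let $y^*$ be the smallest of these values. At most $R/\sqrt J$ indices have $y_b>y^*$. So $R'\le R/\sqrt J$ whenever
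\begin{equation}\label{eq:progress}
y_{c'}\ge y^*-N^9\eta .
\end{equation}
It suffices to prove that~\eqref{eq:progress} has probability $1-O(1/J)$. It is automatic if $y^*\le N^9\eta$, so assume $y^*>N^9\eta$.

Call $b$ \emph{active} if $y_b>\eta$, and \emph{large} if $y_b>N^4\eta$. There are $R$ active indices, and every index in $I$ is large. Consider the following events.
\begin{enumerate}[label=(\alph*)]
\item Every threshold lies in the interval in~\eqref{eq:threshold}, every $\zeta_b$ is less than $n$, and every comparison between sums that differ by at least $\eta_0$ is won by the larger sum.
\item In every round, the maximum of $\zeta_b$ over the large indices is attained only once.
\item In some round, the maximum of $\zeta_b$ over the active indices is attained in $I$.
\end{enumerate}
Event (a) fails with probability $O(J/N)$. For (b), suppose there are $h$ large indices. The probability of a unique maximum in one round is at least
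\[
\sum_{t\ge1}h\Pr[\zeta=t]\Pr[\zeta<t]^{h-1}=(1-J^{-2})\sum_{t\ge0}h\Pr[\zeta=t]\Pr[\zeta\le t]^{h-1}\ge1-J^{-2},
\]
because the last sum is the expected number of indices attaining the maximum. So (b) fails with probability at most $1/J$. By symmetry, a given round has the property in (c) with probability at least $|I|/R\ge1/\sqrt J$. So (c) fails with probability at most $e^{-\sqrt J}=O(1/J)$.

Suppose all three events hold. The thresholds in step 1 lie in $[N^2\eta,N^4\eta]$. A selection therefore stops no later than the first bucket containing a large index. By (b), every candidate contains at most one large index. The inactive indices contribute at most $N\eta$ in total, so the selection cannot stop before the first bucket containing an active index. By (c), some candidate meets $I$ and thus has sum at least $y^*$.

It follows that the final winner has sum at least $y^*-J\eta$. Its indices that are not large contribute at most $N^5\eta$. Hence it contains exactly one large index $b$, and
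\[
y_b\ge y^*-J\eta-N^5\eta\ge y^*-N^6\eta>N^8\eta .
\]
The threshold in step 3 lies in $[N^6\eta,N^8\eta]$, so $c'=b$. This proves~\eqref{eq:progress}.
\end{proof}

\subsection{From the search to atoms}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start at the pivot $1$ and make $T$ moves, with tolerances $N^{9t}\eta_0$ for $t=0,\ldots,T-1$. Let $\omega_a(x)$ be the probability that the final pivot is $a$. These numbers form a probability vector for every $x\in\R^N$, and $\sum_a\|\omega_a\|_*\le N^{2T}$ by~\eqref{eq:moveweight}.

Recall that $N^{9T}\eta_0=\Lambda^{-2}$. For $x\in[0,\Lambda]^N$, Lemma~\ref{lem:move}, \eqref{eq:T} and Markov's inequality show that the final pivot satisfies
\begin{equation}\label{eq:final}
\Pr\bigl[x_a<\MAX_N(x)-\Lambda^{-2}\bigr]\le\Lambda^{-2}.
\end{equation}

Define
\[
\phi(x)=\sum_a\omega_a(x)\bigl(1-\cos(x_a-x_1)\bigr).
\]
Then $\|\phi\|_*\le3N^{2T}$. Choose a representation $\phi=\int\cos f\,d\nu$ with $\int\|f\|\,d|\nu|\le4KN^{2T}$. The total mass of $\nu$ is $\phi(0)=0$, so $\phi=-\int(1-\cos f)\,d\nu$. The formula
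\begin{equation}\label{eq:abs}
|z|=\frac2\pi\int_0^\infty\frac{1-\cos tz}{t^2}\,dt,
\end{equation}
the homogeneity of pair functions, and Fubini's theorem give
\[
F(x):=x_1+\frac2\pi\int_0^\infty\frac{\phi(tx)}{t^2}\,dt=x_1-\int|f(x)|\,d\nu(f).
\]

Fix $x\in[0,1]^N$ and put $D(t)=\phi(tx)-1+\cos\bigl(t(\MAX_N(x)-x_1)\bigr)$. Since the $\omega_a(tx)$ form a probability vector, $|D(t)|\le\min\{t^2/2,2\}$ for all $t>0$. By~\eqref{eq:final} applied to $tx$, we also have $|D(t)|\le3\Lambda^{-2}$ for $t\le\Lambda$. Apply~\eqref{eq:abs} to $z=\MAX_N(x)-x_1\ge0$ and split the integral at $1/\Lambda$ and $\Lambda$. This yields
\[
|F(x)-\MAX_N(x)|\le\frac2\pi\int_0^\infty\frac{|D(t)|}{t^2}\,dt\le\frac2\pi\Bigl(\frac1{2\Lambda}+\frac3\Lambda+\frac2\Lambda\Bigr)\le\frac4\Lambda=\frac{N^{-C}}2 .
\]

It remains to make the combination finite. By homogeneity, $\int|f|\,d\nu=\int|f|\,d\nu'$ for a signed measure $\nu'$ on the balanced pair functions of norm at most $1$, with $\|\nu'\|\le4KN^{2T}$. This set of functions is compact, and those with rational coefficients are dense in it. Moving the mass of $\nu'$ to a sufficiently fine finite rational net changes $F$ by at most $N^{-C}/2$ on the cube and does not increase $\|\nu'\|$. The function $x_1$ is an atom of degree $1$. By Lemma~\ref{lem:dictionary}, we obtain a finite combination of atoms with error at most $N^{-C}$ and cost at most
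\[
1+8KN^{2T}=1+8\Lambda^2N^{11T+2}=N^{O(\log N/\log\log N)}.\qedhere
\]
\end{proof}

\section{Conclusion}

Combinations of atoms approximate $\MAX_N$ at a single scale of cost, $N^{\Theta(\log N/\log\log N)}$. With a small constant in the exponent, they do essentially no better than a constant function. With a larger one, they reach any prescribed inverse polynomial accuracy. Thus no search over these atoms can produce identities of polynomial cost for all $N$, whatever degrees, symmetries and cancellation rules it uses.

Our results are asymptotic and say nothing about the cases $N\le8$ computed in~\cite{WB}. They also do not determine the cost $W_N(0)$ of exact identities, which may be much larger. Finally, by Remark~\ref{rem:bias}, the lower bound does not extend to arbitrary first layers. We do not know whether it extends to inner maxima of three, or any fixed number of, coordinates.

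\end{document}
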